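# Social Distancing Games with a Continuum of Players: A Short Proof of the Reduced-Order Characterization of Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who face the same epidemic risk may choose different levels of social contact. Kordonis, Lagos and Papavassilopoulos studied this in an SIR game with a continuum of players, finitely many types with distinct cost parameters, and $N$ decision periods. They showed that Nash equilibria exist and correspond to the zeros of a continuous non-negative function of only $N$ variables. This paper gives a shorter proof of their result, under the same assumptions. One differentiation of the cost shows that every optimal action is a threshold rule, with a threshold given by an explicit formula. Sorting the players by their thresholds then gives the reduction to $N$ variables. The parametric linear program, the Lagrange multipliers, the enumeration of chains and the inclusions up to null sets of the original argument are not needed. Existence is obtained by the classical fixed point argument.

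**Keywords:** Social distancing, SIR dynamics, Nonatomic games, Threshold policies, Complementarity problems

## 1 Introduction

The course of an epidemic depends on how much people meet, and how much they meet depends on the course of the epidemic. The COVID-19 pandemic made this feedback a practical concern, and with it the computation of the behavior that results.

Most epidemic models descend from the compartmental equations of Kermack and McKendrick [1]. Strategic choices have been added to them to describe vaccination [2] and social distancing [3]. Later work treats the existence of mean field equilibria [4], partly observed health states [5,6], and explicit solutions and uniqueness [7,8]. Much of this literature looks for equilibria in which identical agents act identically. Kordonis, Lagos and Papavassilopoulos [9] let them act differently. With $M$ types and $N$ periods, an equilibrium is then a distribution on $M2^N$ pairs of a type and an action. The main result of [9], stated in its Propositions 3 and 5, is that equilibria exist, that they are the solutions of a complementarity problem, and that they correspond to the zeros of a continuous function $H\ge 0$ on $[0,1]^N$. We know of no other proof of this result. Numbering and comparisons below refer to the arXiv version of [9].

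This paper proves the same result by a shorter route. The longest step in [9] shows that optimal actions have a threshold form. It fixes a player's total exposure, solves the resulting linear program with a Lagrange multiplier, computes the value function, locates its break points, and proves that the solution is unique at each of them. We observe that the threshold can simply be written down. In the notation of Section 2, it is
$$\lambda^i=rG^iS^i(T)/s^i,$$
and we call it the player's *price of exposure*. The partial derivatives of her normalized cost are $\lambda^iI^f_k-\bar u_k$, and none of them can vanish at a minimum. This is the threshold property. The same number gives the reduction: once the players are lined up by price, those who socialize fully in any given period form an initial segment of the line.

The other ingredients are known. Concavity in each coordinate is used in [9] to show that optimal actions are extreme, and Figure 2 there shows the arrangement of players that our sorting produces. The comparison of two types by adding their optimality inequalities is also taken from [9], and is standard in monotone comparative statics [10]. A related formula, in which distancing depends on current prevalence and the final susceptible fraction, appears in [7] for a different cost. The existence step is the projection proof of the Hartman–Stampacchia theorem [11,12], which [9] invokes through [13], and we claim no novelty for it. No result of [9] is assumed.

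Section 2 recalls the game. Section 3 solves the problem of a single player. Section 4 states the existence and characterization results, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model

This section recalls the model of [9]. The players are the points $i\in[0,1)$, with Lebesgue measure $\mu$. Player $i$ chooses a contact level $u^i(t)\in[u_m,u_M]$, where $0<u_m<u_M\le1$. Her probabilities of being susceptible and infected satisfy
$$\dot S^i=-ru^iS^iI^f,\qquad \dot I^i=ru^iS^iI^f-\alpha^iI^i,\qquad I^f(t)=\int I^i(t)u^i(t)\,\mu(di),\tag{1}$$
with $S^i(0),I^i(0)\ge0$ and $S^i(0)+I^i(0)\le1$. Her cost is
$$J^i=G^i\big(1-S^i(T)\big)-s^i\int_0^Tu^i(t)\bar u(t)\,dt,\qquad \bar u(t)=\kappa+\int u^i(t)\,\mu(di).\tag{2}$$
The constants $r,\alpha^i,G^i,s^i,\kappa$ are positive. Put $b^i=S^i(0)G^i/s^i$.

**Assumption 1** *(Types):* There are points $0=\bar i_0<\dots<\bar i_M=1$ such that $S^i(0),I^i(0),G^i,s^i,\alpha^i$ are constant on each block $B_j=[\bar i_{j-1},\bar i_j)$. We write $m_j=\mu(B_j)$, and $b_j,\alpha_j$ for the values of $b^i,\alpha^i$ on $B_j$.

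**Assumption 2** *(Periods):* There are times $0=t_0<\dots<t_N=T$ such that $u^i(t)$ has a constant value $u^i_k$ on $[t_k,t_{k+1})$. An action is thus a point of $U=[u_m,u_M]^N$.

**Assumption 3** *(Measurability):* Each map $i\mapsto u^i_k$ is measurable.

**Assumption 4** *(Order of the types):* $b_1<\dots<b_M$.

**Assumption 5** *(Information):* A player knows her probabilities $S^i,I^i$ and the aggregates $\bar u,I^f$. She does not observe her infection state.

These assumptions are in force throughout. Let $\bar u_k$ and $I^f_k$ be the integrals of $\bar u$ and $I^f$ over $[t_k,t_{k+1})$. A single player has no effect on them. Define the exposure and the auxiliary cost of an action $u\in U$ by
$$A(u)=r\sum_{k=0}^{N-1}u_kI^f_k,\qquad \tilde J_b(u)=-be^{-A(u)}-\sum_{k=0}^{N-1}u_k\bar u_k.\tag{3}$$
Equation (1) gives $S^i(T)=S^i(0)e^{-A(u^i)}$, so $J^i=G^i+s^i\tilde J_{b^i}(u^i)$. Player $i$ therefore minimizes $\tilde J_{b^i}$ over $U$.

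## 3 The Optimization Problem of a Single Player

In this section, the numbers $\bar u_k>0$ and $I^f_k\ge0$ are fixed. An action is *optimal for* $b\ge0$ if it minimizes $\tilde J_b$ over $U$. Such an action exists by compactness. We write $v\preceq u$ if $v_k\le u_k$ for every $k$.

For $\lambda\ge0$, define the threshold action $u^\lambda\in\tilde U=\{u_m,u_M\}^N$ by
$$u^\lambda_k=\begin{cases}u_M&\text{if }\lambda I^f_k<\bar u_k,\\ u_m&\text{otherwise.}\end{cases}\tag{4}$$
These actions form a chain, since $\lambda\le\lambda'$ implies $u^{\lambda'}\preceq u^\lambda$.

**Proposition 1.** *Let $u$ be optimal for $b\ge 0$, and define its price by $\lambda=rbe^{-A(u)}$.*

*(i) We have $u=u^\lambda$.*

*(ii) If $u'$ is optimal for $b'>b$ and has price $\lambda'$, then $A(u')\le A(u)$, $\lambda'\ge\lambda$ and $u'\preceq u$.*

*Proof.* See Appendix A.1.

**Remark 1.** As $\lambda$ increases, $u^\lambda$ changes only on reaching one of the values $\bar u_k/I^f_k$ with $I^f_k>0$. Hence there are at most $N+1$ optimal actions, any two of them are comparable, and they are found by comparing the costs of $u^\lambda$ at these values and at $\lambda=0$. Proposition 1 thus contains Proposition 1(i), (iv), (v), Corollary 1 and Proposition 2 of [9].

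## 4 Existence and Characterization of the Equilibria

### 4.1 Existence and the Complementarity Problem

By Proposition 1, only actions in $\tilde U$ can be optimal. As in [9], we describe the population by the masses $\pi_{j,v}$ of players of type $j$ who use the action $v\in\tilde U$. The set of these distributions,
$$\Pi=\Big\{\pi\in\mathbb R^{M2^N}:\ \pi\ge0,\ \ \sum_{v\in\tilde U}\pi_{j,v}=m_j\ \text{ for all } j\Big\},$$
is non-empty, compact and convex.

Given $I^f$, players with the same type and action solve the same linear equations from the same initial state. So, for $t\in[t_k,t_{k+1})$, the dynamics (1) become the finite system
$$\dot S^{j,v}=-rv_kS^{j,v}I^f,\qquad \dot I^{j,v}=rv_kS^{j,v}I^f-\alpha_jI^{j,v},\qquad I^f=\sum_{j,v}\pi_{j,v}v_kI^{j,v}.\tag{5}$$
Moreover, $\bar u_k=(t_{k+1}-t_k)\big(\kappa+\sum_{j,v}\pi_{j,v}v_k\big)>0$. Let $F_{j,v}(\pi)$ be the cost $\tilde J_{b_j}(v)$, computed with the aggregates that $\pi$ generates.

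**Lemma 1.** *For every $\pi\in\Pi$, system (5) has a unique solution on $[0,T]$, and $I^f_k\ge0$ for all $k$. The map $F$ is continuous on $\Pi$.*

*Proof.* See Appendix A.2.

Put $\delta^j(\pi)=\min_{v\in\tilde U}F_{j,v}(\pi)$ and $\Phi_{j,v}(\pi)=F_{j,v}(\pi)-\delta^j(\pi)\ge0$. By Lemma 1 and Proposition 1(i), $\delta^j(\pi)$ is also the minimum of $\tilde J_{b_j}$ over all of $U$. The following definition, used in [9] after [14], therefore allows for every deviation in $U$.

**Definition 1.** We call $\pi\in\Pi$ a *Nash equilibrium* if $F_{j,v}(\pi)=\delta^j(\pi)$ whenever $\pi_{j,v}>0$.

**Proposition 2.** *(i) For $\pi\in\Pi$, the following are equivalent:*

- *(a) $\pi$ is a Nash equilibrium;*
- *(b) $\pi^T\Phi(\pi)=0$, that is, $\pi$ solves the complementarity problem $0\le\pi\perp\Phi(\pi)\ge0$;*
- *(c) $(\pi'-\pi)^TF(\pi)\ge0$ for all $\pi'\in\Pi$.*

*(ii) The game has a Nash equilibrium.*

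*Proof.* See Appendix A.3.

### 4.2 Structure and Reduction to $N$ Variables

The *fractions* of $\pi\in\Pi$ are the $N$ numbers
$$\hat\rho_k(\pi)=\sum_{j}\ \sum_{v:\,v_k=u_M}\pi_{j,v},$$
the masses of players who choose $u_M$ in each period. In the other direction, a vector $\rho\in[0,1]^N$ defines a profile $w^\rho$ and its distribution $\tilde\pi(\rho)\in\Pi$:
$$w^\rho_k(i)=\begin{cases}u_M&\text{if } i<\rho_k,\\ u_m&\text{if } i\ge\rho_k,\end{cases}\qquad \tilde\pi_{j,v}(\rho)=\mu\{i\in B_j: w^\rho(i)=v\}.\tag{6}$$
By construction, $\hat\rho(\tilde\pi(\rho))=\rho$. Define
$$H(\rho)=\tilde\pi(\rho)^T\,\Phi(\tilde\pi(\rho)).\tag{7}$$

To write $H$ out, let $\rho_{(1)}\le\dots\le\rho_{(N)}$ be the sorted entries of $\rho$, and put $\rho_{(0)}=0$ and $\rho_{(N+1)}=1$. On $[\rho_{(n-1)},\rho_{(n)})$, the profile $w^\rho$ equals the action $\bar v^n$ that uses $u_M$ exactly in the periods $k$ with $\rho_k\ge\rho_{(n)}$. Hence
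$$H(\rho)=\sum_{j=1}^M\sum_{n=1}^{N+1}\mu\big(B_j\cap[\rho_{(n-1)},\rho_{(n)})\big)\,\Big(F_{j,\bar v^n}(\tilde\pi(\rho))-\delta^j(\tilde\pi(\rho))\Big).$$
Thus $\tilde\pi$ and $H$ are the maps in equations (18) and (19) of [9].

**Example 1.** For $M=N=2$, $\bar i_1=0.5$ and $\rho=(0.7,\,0.2)$, formula (6) gives:

| Players | $[0,0.2)$ | $[0.2,0.5)$ | $[0.5,0.7)$ | $[0.7,1)$ |
|---|---|---|---|---|
| Type | 1 | 1 | 2 | 2 |
| Action | $(u_M,u_M)$ | $(u_M,u_m)$ | $(u_M,u_m)$ | $(u_m,u_m)$ |
| Mass | 0.2 | 0.3 | 0.2 | 0.3 |

**Proposition 3** *(Main result).* *Under Assumptions 1–5:*

*(i) Every Nash equilibrium $\pi$ is determined by its fractions: $\pi=\tilde\pi(\hat\rho(\pi))$. The actions it uses form a chain of at most $N+1$ elements, and at most $M+N$ of its components are positive.*

*(ii) A vector $\rho\in[0,1]^N$ is the vector of fractions of a Nash equilibrium if and only if $H(\rho)=0$. That equilibrium is then $\tilde\pi(\rho)$.*

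*(iii) The function $H$ is continuous and non-negative, and its minimum over $[0,1]^N$ is $0$.*

*Proof.* See Appendix A.4.

**Remark 2.** Propositions 2 and 3 contain Propositions 3 and 5 of [9] in full. Appendix A.1 below replaces Appendices A.2 and A.3 of [9], and Appendix A.4 replaces its Appendices A.5–A.7. We do not reprove the auxiliary statements of [9] that this argument does not use. These concern the value function of the linear program, the number of maximal chains, the nested sets of players, and the solvability of (1) for profiles with values outside $\tilde U$.

## 5 Conclusion

This paper gave a short proof of the existence and reduced-order characterization of Nash equilibria in the game of [9], with finitely many types and periods. The structure of the equilibria comes from one number per player, her price of exposure. It determines her action, and it does not decrease with her type. An equilibrium is therefore described by one cut point per period in the line of players sorted by price.

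The argument does not address uniqueness, which is known in some other distancing games [7,8]. It would also be useful to know when a local search on $H$ is guaranteed to reach a zero.

## A Appendix: Proofs

Besides elementary calculus, we use three textbook facts.

1. *Differential equations* [15, Chapter 3]. Let $\dot x=g(x,p)$, with $g$ continuously differentiable on the whole space. Solutions exist locally, are unique, and continue as long as they remain bounded. They depend continuously on the initial state and on $p$, uniformly on compact intervals of existence. For a linear system with piecewise continuous coefficients, the Picard iterates converge to the solution.
2. *Projection* [13]. The Euclidean projection $P$ onto a non-empty closed convex set $C\subset\mathbb R^d$ is continuous, and $(x-Px)^T(y-Px)\le0$ for all $x\in\mathbb R^d$ and $y\in C$.
3. *Brouwer's theorem.* A continuous map of a non-empty compact convex subset of $\mathbb R^d$ into itself has a fixed point.

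### A.1 Proof of Proposition 1

(i) Fix $k$. Differentiating (3) at the point $u$ gives
$$\frac{\partial\tilde J_b}{\partial u_k}=\lambda I^f_k-\bar u_k,\qquad \frac{\partial^2\tilde J_b}{\partial u_k^2}=-r\lambda\,(I^f_k)^2.$$
Suppose the first derivative is zero. Then $\lambda I^f_k=\bar u_k>0$, so the second derivative is negative. A small change of $u_k$ in either direction then lowers the cost. At least one direction is feasible, which contradicts optimality.

The first derivative is therefore either negative, which forces $u_k=u_M$, or positive, which forces $u_k=u_m$. This is (4).

(ii) Add the inequalities $\tilde J_b(u)\le\tilde J_b(u')$ and $\tilde J_{b'}(u')\le\tilde J_{b'}(u)$. The linear terms cancel, leaving
$$(b'-b)\big(e^{-A(u')}-e^{-A(u)}\big)\ge0.$$
Hence $A(u')\le A(u)$, and $\lambda'=rb'e^{-A(u')}\ge rbe^{-A(u)}=\lambda$. By (i), $u'=u^{\lambda'}\preceq u^\lambda=u$. ∎

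### A.2 Proof of Lemma 1

In each period, the right-hand side of (5) is a polynomial in the states and in $\pi$. Consider the solution on its maximal interval of existence.

Each $S^{j,v}$ is its initial value times an exponential, so $S^{j,v}\ge0$. The functions $y^{j,v}=e^{\alpha_jt}I^{j,v}$ satisfy
$$\dot y^{j,v}=rv_kS^{j,v}\sum_{j',v'}e^{(\alpha_j-\alpha_{j'})t}\,\pi_{j',v'}\,v'_k\,y^{j',v'}.$$
This is a linear system in $y$ with non-negative coefficients and initial values. Its Picard iterates are non-negative, so $I^{j,v}\ge0$ and $I^f\ge0$. Since $\frac{d}{dt}(S^{j,v}+I^{j,v})=-\alpha_jI^{j,v}\le0$, all states stay in $[0,1]$.

By Fact 1, applied period by period, the solution exists on $[0,T]$, is unique, and depends continuously on $\pi$, uniformly in $t$. Hence $I^f_k$ is continuous in $\pi$. As $\bar u_k$ is affine in $\pi$, formula (3) shows that $F$ is continuous. ∎

### A.3 Proof of Proposition 2

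(i) The terms of $\pi^T\Phi(\pi)=\sum_{j,v}\pi_{j,v}\big(F_{j,v}(\pi)-\delta^j(\pi)\big)$ are non-negative, and (a) says that each of them vanishes. So (a) and (b) are equivalent.

The minimum of $\pi'^TF(\pi)$ over $\pi'\in\Pi$ is $\sum_jm_j\delta^j(\pi)$, attained by placing each type on a cheapest action. Therefore
$$\min_{\pi'\in\Pi}(\pi'-\pi)^TF(\pi)=-\pi^T\Phi(\pi)\le 0,$$
and (b) and (c) are equivalent. (In other words, $\pi^T\Phi(\pi)$ is the usual gap function of (c); see [13].)

(ii) Let $P$ be the projection onto $\Pi$. By Lemma 1 and Facts 2 and 3, the map $\pi\mapsto P(\pi-F(\pi))$ has a fixed point $\pi\in\Pi$. The inequality of Fact 2, with $x=\pi-F(\pi)$ and $y=\pi'$, is then (c). ∎

### A.4 Proof of Proposition 3

(i) Let $\pi$ be a Nash equilibrium, put $\rho=\hat\rho(\pi)$, and fix the aggregates $\bar u_k,I^f_k$ that $\pi$ generates. If $\pi_{j,v}>0$, then $v$ is optimal for $b_j$, so the pair $(j,v)$ has a price. List these pairs by increasing type and, within each type, by increasing price. By Assumption 4 and Proposition 1(ii), the prices are non-decreasing along the whole list.

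Cut $[0,1)$ into consecutive intervals, closed on the left and open on the right, with lengths $\pi_{j,v}$ in the order of the list. Give the action $v$ to the players in the interval of $(j,v)$. The intervals of type $j$ have total length $m_j$, so they fill $B_j$ exactly. The resulting profile therefore has distribution $\pi$.

By Proposition 1(i), an interval with price $\lambda$ uses $u_M$ in period $k$ exactly when $\lambda I^f_k<\bar u_k$. The prices are non-decreasing and $I^f_k\ge0$, so these intervals form an initial part of the list. Their total length is $\rho_k$, so their union is $[0,\rho_k)$. The profile is thus $w^\rho$, and $\pi=\tilde\pi(\rho)$.

The map $i\mapsto w^\rho(i)$ is non-increasing and can change only at the $N$ points $\rho_k$. The type changes at $M-1$ points. This gives the chain of at most $N+1$ actions and the bound $M+N$.

(ii) If $\rho=\hat\rho(\pi)$ for a Nash equilibrium $\pi$, then $\pi=\tilde\pi(\rho)$ by (i), and $H(\rho)=\pi^T\Phi(\pi)=0$ by Proposition 2(i). Conversely, if $H(\rho)=0$, then $\tilde\pi(\rho)$ is a Nash equilibrium by Proposition 2(i), and its fractions are $\rho$.

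(iii) The profiles $w^\rho$ and $w^\sigma$ differ on a set of measure at most $\sum_k|\rho_k-\sigma_k|$, so $\tilde\pi$ is continuous. By Lemma 1, $\Phi$ is continuous, since each $\delta^j$ is a minimum of finitely many continuous functions. Both factors in (7) are thus continuous and non-negative, and so is $H$. Finally, $H$ has a zero by (ii) and Proposition 2(ii). ∎
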